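\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}

\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Complete Solution of a Tropical Extremal Problem with Two-Sided Linear Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We minimize the function $\bm{x}^{-}A\bm{x}$ over an idempotent semifield under arbitrary tropical linear inequalities, which extends a problem solved by Krivulin for the constraints $B\bm{x}\leq\bm{x}$. All minimizers are represented as $\bm{x}=G\bm{u}$, where $G$ has the least possible number of columns. We construct $G$ from any one minimizer in time polynomial in the sizes of the problem and of $G$, with an exponent linear in a measure of degeneracy. The measure equals zero in Krivulin's problem and is at most one for generic max-plus constraints. We also prove that the dependence on degeneracy cannot be removed unless $\mathrm{P}=\mathrm{NP}$, and that the order of the exponent is optimal under the exponential time hypothesis. A three-dimensional example shows how the construction works.
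\end{abstract}

\section{Introduction}

Tropical algebra \cite{BCOQ,But} turns many minimax problems of scheduling and location into extremal problems over an idempotent semifield. A typical objective is $\bm{x}^{-}A\bm{x}$, which measures the largest flow time in a project. Precedence relations give one-sided constraints $B\bm{x}\leq\bm{x}$, whereas relations that allow alternatives give two-sided constraints $C\bm{x}\leq D\bm{x}$.

For one-sided constraints, Krivulin \cite{K12} found the minimum and all minimizers in closed form, assuming that $A$ or $B$ is irreducible. He later removed this assumption \cite{K15}, and added bounds on $\bm{x}$ and further terms of the objective \cite{K17}. For two-sided constraints, Parsons, Sergeev and Wang \cite{PSW} compute the minimum and one minimizer through mean payoff games, following \cite{AGG,GKS}. Recent preprints report quasi-polynomial \cite{QP} and strongly polynomial \cite{SP} bounds for these games.

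To describe all minimizers under two-sided constraints, one needs generators of a tropical polyhedral cone. They can be found by elimination \cite{BH}, by the double description method \cite{AGGo}, or by enumerating one-sided subsystems \cite{LP,K20}. As far as we know, no method has been shown to run in time polynomial in the sizes of the input and the answer, even for generic data. For ordinary nondegenerate polytopes, pivoting achieves such a bound \cite{AF}. Tropical pivoting \cite{ABGJ}, however, moves through basic points, which need not be extreme. Systems with coefficients $\zero$ and $\one$ correspond to Horn formulas, and for them the question goes back to Khardon \cite{Kha}. In that setting, a polynomial bound is known for acyclic systems of bounded degree \cite{DOV}, and the related problem of listing maximal models is known to be hard \cite{KSS}.

In this paper, we extend the complete solution of \cite{K12} to arbitrary two-sided constraints. Given one minimizer and a bound $\kappa$ on the degeneracy of the problem, we find the $N$ vectors of the smallest generating set in $O(n^{2}(\ell N)^{2\kappa+3})$ operations, where $n$ and $\ell$ count the unknowns and inequalities. In max-plus algebra, one can take $\kappa=1$ for all $A$, $B$, $C$ and almost all $D$. We then show that an exponent of order $\kappa$ is necessary under the exponential time hypothesis. The same reduction rules out an output-polynomial solution of Khardon's problem unless $\mathrm{P}=\mathrm{NP}$.

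We begin with notation and known facts, followed by the main new tool, a test of whether given solutions of a two-sided inequality generate all of them. Next we state the extremal problem, solve it, and prove the lower bound. Examples close the paper.

\section{Preliminary Results}

The notation follows \cite{K12}; see \cite{BCOQ,But} for background.

\subsection{Idempotent Semifield}

Let $\langle\mathbb{X},\zero,\one,\oplus,\otimes\rangle$ be a commutative idempotent semifield in which rational powers are defined. We suppose that its natural order is linear, so that $\oplus$ is the maximum, and we omit the sign $\otimes$. The main example is $\mathbb{R}_{\max,+}$, where $\zero=-\infty$, $\one=0$, and $\otimes$ is the usual addition.

We exclude the semifield $\{\zero,\one\}$, over which the extremal problem is trivial. Every nonzero element then has a smaller nonzero element. Running times count semifield operations, inversions and comparisons.

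\subsection{Idempotent Semimodule}

The support of $\bm{x}\in\mathbb{X}^{n}$ is $\supp\bm{x}=\{j:x_{j}\ne\zero\}$. A vector with full support is regular, and $\bm{x}^{-}$ then denotes the row vector $(x_{j}^{-1})$. For a set $U$ of indices, $\bm{x}_{U}$ agrees with $\bm{x}$ on $U$ and is zero elsewhere. The \emph{contact set} of vectors $\bm{y}\leq\bm{x}$ is
$$
E(\bm{y},\bm{x})=\{j:y_{j}=x_{j}\ne\zero\}.
$$

Let $\mathcal{G}$ be a finite set of nonzero vectors. The greatest vector of its linear span that does not exceed $\bm{y}$ is
\begin{equation}
\pi(\bm{y})=\bigoplus_{\bm{g}\in\mathcal{G}}\Bigl(\min_{j\in\supp\bm{g}}y_{j}g_{j}^{-1}\Bigr)\bm{g}.
\label{E-pi}
\end{equation}
Thus $\bm{y}$ is in the span if and only if $\pi(\bm{y})=\bm{y}$.

\begin{lemma}\label{L-reg}
If $\bm{y}$ is outside the span of $\mathcal{G}$ and $\bm{e}$ is regular, then $\bm{y}\oplus\varepsilon\bm{e}$ is outside the span for some $\varepsilon>\zero$.
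\end{lemma}
\begin{proof}
Take $i$ with $\pi(\bm{y})_{i}<y_{i}$. Each $\bm{g}\in\mathcal{G}$ has an index $j\in\supp\bm{g}$ with $y_{j}g_{j}^{-1}g_{i}<y_{i}$. For small $\varepsilon$, these finitely many inequalities remain true when $y_{j}$ is replaced by $y_{j}\oplus\varepsilon e_{j}$. Hence $\pi(\bm{y}\oplus\varepsilon\bm{e})_{i}<y_{i}$.
\end{proof}

A vector $\bm{g}$ of a subsemimodule $K$ is \emph{extreme of type} $i$ if $g_{i}\ne\zero$ and $\bm{g}$ is a minimal element of $\{\bm{x}\in K:x_{i}=g_{i}\}$. This is a standard description of extremality \cite{BSS}. If such a vector is a sum of vectors from $K$, then a summand that attains $g_{i}$ equals $\bm{g}$. Therefore every generating set of $K$ contains a multiple of every extreme vector.

\subsection{Matrix Algebra}

For a matrix $A$ of order $n$, we write $\tr A=a_{11}\oplus\cdots\oplus a_{nn}$ and
$$
\Tr(A)=\bigoplus_{k=1}^{n}\tr A^{k},
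\qquad
A^{\ast}=\bigoplus_{k=0}^{n-1}A^{k},
\qquad
\lambda(A)=\bigoplus_{k=1}^{n}\tr^{1/k}(A^{k}),
$$
where $A^{0}=I$ is the identity matrix. The scalar $\lambda(A)$ is the spectral radius. The theorem to be extended was proved in \cite{K12}, and without irreducibility in \cite{K15}.

\begin{theorem}[Krivulin]\label{T-K}
The inequality $B\bm{x}\leq\bm{x}$ has regular solutions if and only if $\Tr(B)\leq\one$. In this case, if $\lambda(A)>\zero$, the minimum of $\bm{x}^{-}A\bm{x}$ over these solutions is
\begin{equation}
\theta(A,B)=\bigoplus_{k=1}^{n}\ \bigoplus_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\tr^{1/k}(AB^{i_{1}}\cdots AB^{i_{k}}),
\label{E-K}
\end{equation}
and the minimizers are the vectors $(\theta(A,B)^{-1}A\oplus B)^{\ast}\bm{u}$ with regular $\bm{u}$.
\end{theorem}

\subsection{Linear Inequalities}

Let $P,Q\in\mathbb{X}^{\ell\times n}$ have rows $\bm{p}_{r}$ and $\bm{q}_{r}$. Denote by $K$ the subsemimodule of all solutions, regular or not, of
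\begin{equation}
P\bm{x}\leq Q\bm{x}.
\label{I-PQ}
\end{equation}

\subsubsection{Closed Sets}

Row $r$ is \emph{active} at $\bm{x}\in K$ if $\bm{p}_{r}\bm{x}=\bm{q}_{r}\bm{x}\ne\zero$. It then has nonempty left and right sets
$$
L_{r}(\bm{x})=\{h:p_{rh}x_{h}=\bm{q}_{r}\bm{x}\},
\qquad
R_{r}(\bm{x})=\{j:q_{rj}x_{j}=\bm{q}_{r}\bm{x}\}.
$$
The digraph $\Gamma(\bm{x})$ has the node set $\supp\bm{x}$. It has an arc $h\to j$ labelled $r$ for every active row $r$ and all $h\in L_{r}(\bm{x})$, $j\in R_{r}(\bm{x})$.

A set $U\subseteq\supp\bm{x}$ is \emph{closed} at $\bm{x}$ if, for every active row, the right set meets $U$ whenever the left set does. Unions of closed sets are closed, and so is the set of nodes reachable from a given node, the node itself included. These notions are a version of the tangent hypergraph of \cite{AGGo}, on whose ideas the next two lemmas are based.

\begin{lemma}\label{L-contact}
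For $\bm{x}\in K$, the following statements hold.
\begin{enumerate}
\item Let $\bm{y}\in K$, $\bm{y}\leq\bm{x}$ and $E=E(\bm{y},\bm{x})$. If row $r$ is active at $\bm{x}$ and $L_{r}(\bm{x})$ meets $E$, then $r$ is active at $\bm{y}$, and
$$
\bm{q}_{r}\bm{y}=\bm{q}_{r}\bm{x},
\qquad
L_{r}(\bm{y})=L_{r}(\bm{x})\cap E,
\qquad
R_{r}(\bm{y})=R_{r}(\bm{x})\cap E.
$$
In particular, $E$ is closed at $\bm{x}$, and the arcs of $\Gamma(\bm{x})$ between nodes of $E$ belong to $\Gamma(\bm{y})$.
\item Let $U$ be closed at $\bm{x}$, and put
$$
\bm{x}[U]=\bm{x}_{U}\oplus\tau\bm{x},
\qquad
\tau=\bigoplus_{r:\ \bm{p}_{r}\bm{x}_{U}>\bm{q}_{r}\bm{x}_{U}}(\bm{p}_{r}\bm{x}_{U})(\bm{q}_{r}\bm{x})^{-1},
$$
where an empty sum is $\zero$. Then $\bm{x}[U]\in K$, $\bm{x}[U]\leq\bm{x}$ and $E(\bm{x}[U],\bm{x})=U$. If $\tau\ne\zero$, then $U$ is not closed at $\bm{x}[U]$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first statement, we have
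$$
\bm{q}_{r}\bm{x}=\bm{p}_{r}\bm{x}_{E}\leq\bm{p}_{r}\bm{y}\leq\bm{q}_{r}\bm{y}\leq\bm{q}_{r}\bm{x},
$$
so all these values coincide. A term of either side attains this nonzero value at $\bm{y}$ exactly when it does so at $\bm{x}$ and its index is in $E$.

In the second statement, every row in the sum satisfies $\zero<\bm{p}_{r}\bm{x}_{U}\leq\bm{q}_{r}\bm{x}$. Equality would make the row active, with $U$ meeting its left set but not its right set. Hence $\tau<\one$, which gives $\bm{x}[U]\leq\bm{x}$ with contact set $U$. The inequalities $P\bm{x}_{U}\leq Q\bm{x}_{U}\oplus\tau Q\bm{x}$ and $\tau P\bm{x}\leq\tau Q\bm{x}$ give $\bm{x}[U]\in K$. If $\tau\ne\zero$, a row attaining $\tau$ has $\bm{p}_{r}\bm{x}_{U}=\bm{q}_{r}\bm{x}[U]>\bm{q}_{r}\bm{x}_{U}$, so $U$ is not closed at $\bm{x}[U]$.
\end{proof}

The largest closed subset of a set $V\subseteq\supp\bm{x}$ is found by deletion: whenever the right set of an active row misses $V$, remove its left set from $V$. With a counter for each row, this takes $O(\ell n)$ operations.

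\subsubsection{Extreme Solutions}

\begin{lemma}\label{L-extreme}
Given $\bm{x}\in K$ and $i\in\supp\bm{x}$, one can find in $O(\ell n^{3})$ operations an extreme vector $\bm{g}\leq\bm{x}$ of type $i$ with $g_{i}=x_{i}$. The extreme vectors generate $K$, and there are finitely many of them up to scalar factors.
\end{lemma}
\begin{proof}
First we find an inclusion-minimal closed set $U$ containing $i$. Start with $U=\supp\bm{x}$ and examine each $j\ne i$ once. Replace $U$ by the largest closed subset of $U\setminus\{j\}$ if that subset contains $i$. This takes $O(\ell n^{2})$ operations.

If $U=\supp\bm{x}$, then $\bm{x}$ is extreme of type $i$, because a smaller solution with the same $i$th entry would have a smaller closed contact set. Otherwise we repeat the procedure with $\bm{x}'=\bm{x}[U]$, and obtain a set $U'$.

The contact set of $\bm{x}'[U']$ with $\bm{x}$ is $U\cap U'$. It is closed at $\bm{x}$ and contains $i$, so $U\subseteq U'$ by minimality. By Lemma~\ref{L-contact}, either $\supp\bm{x}'=U$ and the procedure stops, or $U$ is not closed at $\bm{x}'$ and $U'\ne U$. There are thus $O(n)$ repetitions.

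The vectors obtained for all $i\in\supp\bm{x}$ sum to $\bm{x}$, so the extreme vectors generate $K$. Finally, let $\bm{g}$ be extreme of type $i$, and let $H$ be the set reachable from $i$ in $\Gamma(\bm{g})$. Then $\bm{g}[H]=\bm{g}$, and so $H=\supp\bm{g}$. Each nonzero ratio $g_{j}g_{i}^{-1}$ is therefore a product of fewer than $n$ factors of the form $p_{rh}q_{rk}^{-1}$, which leaves finitely many possibilities.
\end{proof}

\subsubsection{A Test for Completeness}

Row $r$ is \emph{branching} if there is no single index $j$ such that $\bm{p}_{r}\bm{x}\leq q_{rj}x_{j}$ for all $\bm{x}\in K$. A row with one term on the right is never branching.

Take $\bm{x}\in K$, a node $i$ and a strongly connected component $S$ of $\Gamma(\bm{x})$. Count the branching rows active at $\bm{x}$ whose left set contains a node reachable from $i$ and whose right set lies in $S$. The maximum of this count over $\bm{x}$, $i$ and $S$ is the \emph{degeneracy} of \eqref{I-PQ}.

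For a finite set $\mathcal{G}\subset K$ of nonzero vectors, we define \emph{combinations} recursively. Those of order $0$ are the nonzero multiples of vectors in $\mathcal{G}$. If $\bm{v}$ has order $s$, $\bm{g}\in\mathcal{G}$ and $\bm{q}_{r}\bm{g}\ne\zero$, then
\begin{equation}
\bm{v}\oplus(\bm{p}_{r}\bm{v})(\bm{q}_{r}\bm{g})^{-1}\bm{g}
\label{E-comb}
\end{equation}
is a combination of order $s+1$.

The next lemma shows that combinations of low order always reveal a missing solution. Its plan, to repair a known solution and then reduce it, is familiar from the enumeration of minimal sets \cite{SS}.

\begin{lemma}\label{L-test}
Let \eqref{I-PQ} have degeneracy at most $\kappa$. Suppose that the span $K'$ of $\mathcal{G}$ contains a regular vector and that $K'\ne K$.

Then there are a combination $\bm{v}$ of order at most $2\kappa$ and an index $j$ such that $\bm{v}[U]\notin K'$, where $U$ is the largest set that is closed at $\bm{v}$ and omits $j$.
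\end{lemma}
\begin{proof}
We find a contact set that occurs in $K$ but not in $K'$, and take a minimal larger one that does occur in $K'$. We then realize the latter by a combination and make it smaller.

\emph{Step 1: a missing contact set.}
By Lemma~\ref{L-reg}, there is a regular $\bm{y}\in K\setminus K'$. The vector $\bm{z}=\pi(\bm{y})$ is regular and differs from $\bm{y}$, so $\delta=\bm{z}^{-}\bm{y}>\one$. Put $\bm{w}=\delta\bm{z}\in K'$. Then $\bm{y}\leq\bm{w}$, and $E(\bm{y},\bm{w})$ is nonempty and closed at $\bm{w}$. Let $J$ be a minimal nonempty subset of it that is closed at $\bm{w}$. We need three properties of $J$.

(a) No $\bm{u}\in K'$ with $\bm{u}\leq\bm{w}$ has $E(\bm{u},\bm{w})=J$. Such a vector would satisfy $\delta^{-1}u_{j}=\delta^{-1}y_{j}<y_{j}$ on $J$, and $\delta^{-1}u_{j}<z_{j}\leq y_{j}$ outside $J$. Then $\gamma\delta^{-1}\bm{u}\leq\bm{y}$ for some $\gamma>\one$. This vector of $K'$ exceeds $\bm{z}$ on $J$, contrary to $\bm{z}=\pi(\bm{y})$.

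(b) The set $J$ induces a strongly connected subgraph of $\Gamma(\bm{w})$. Indeed, the nodes reachable from a node of $J$ by paths inside $J$ form a closed set, which must equal $J$.

(c) At most $\kappa$ branching rows are active at $\bm{w}$ and have a left set meeting $J$. By Lemma~\ref{L-contact}, these rows are active at $\bm{w}[J]$, where both their sets lie in $J$. Moreover, $J$ is strongly connected in $\Gamma(\bm{w}[J])$, so the definition of degeneracy applies.

\emph{Step 2: a combination in contact on $J$.}
Among the vectors $\bm{u}\in K'$ with $\bm{u}\leq\bm{w}$ and $E(\bm{u},\bm{w})\supseteq J$, which include $\bm{w}$, choose one whose contact set $T$ is minimal. By (a), $T\ne J$.

Write $\bm{u}$ as a sum of multiples of vectors in $\mathcal{G}$. Fix $i\in J$, and let $\bm{x}$ be a summand with $x_{i}=w_{i}$. Suppose that $J'=J\cap E(\bm{x},\bm{w})$ differs from $J$. Then $J'$ is not closed at $\bm{w}$, so there is a row $r$ active at $\bm{w}$ such that $J'$ meets $L_{r}(\bm{w})$ and misses $R_{r}(\bm{w})$.

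This row is branching. Indeed, it is active at $\bm{x}$ and at $\bm{w}[J]$, and an index that served for all vectors of $K$ would belong to
$$
R_{r}(\bm{x})\cap R_{r}(\bm{w}[J])=R_{r}(\bm{w})\cap J'=\emptyset.
$$

Since $J$ is closed, we can take $j\in R_{r}(\bm{w})\cap J$ and a summand $\alpha\bm{g}$ of $\bm{u}$ with $\alpha g_{j}=w_{j}$. Then $\alpha\bm{q}_{r}\bm{g}=\bm{q}_{r}\bm{w}=\bm{p}_{r}\bm{x}$, so replacing $\bm{x}$ by $\bm{x}\oplus\alpha\bm{g}$ is a step of the form \eqref{E-comb}. The step puts $j$ into $J'$, and row $r$ cannot be chosen again.

By (c), we reach $J'=J$ in at most $\kappa$ steps. Thus $\bm{x}\leq\bm{u}$ is a combination of order at most $\kappa$, and $E(\bm{x},\bm{w})=T$ by the minimality of $T$.

\emph{Step 3: the rows to be repaired.}
In the subgraph of $\Gamma(\bm{w})$ induced by $T\setminus J$, choose a strongly connected component $S$ that no arc enters from another component.

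The set $T\setminus S$ is closed at $\bm{w}$. To see this, let the left set of an active row contain $h\in T\setminus S$. If $h\in J$, the right set meets $J$. If $h\notin J$, the right set meets the closed set $T$ and misses $S$ by the choice of $S$. Put
$$
\bm{w}'=\bm{w}[T\setminus S]\oplus\Bigl(\bigoplus_{j\notin T}x_{j}w_{j}^{-1}\Bigr)\bm{w}\in K.
$$
The scalar in parentheses is less than $\one$. Hence
\begin{equation}
w'_{j}<x_{j}\ \ (j\in S),
\qquad
w'_{j}=x_{j}\ \ (j\in T\setminus S),
\qquad
x_{j}\leq w'_{j}<w_{j}\ \ (j\notin T).
\label{I-w}
\end{equation}

Let $H$ be the set reachable from $i$ in $\Gamma(\bm{x})$, and let $F=H\setminus S$. By Lemma~\ref{L-contact}, both $J$ and $S$ are strongly connected in $\Gamma(\bm{x})$. In particular, $J\subseteq F$. Call row $r$ \emph{bad} if it is active at $\bm{x}$, $L_{r}(\bm{x})$ meets $F$, and $R_{r}(\bm{x})\subseteq S$. For a bad row, \eqref{I-w} gives
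\begin{equation}
\bm{q}_{r}\bm{x}=\bm{p}_{r}\bm{x}_{F}\leq\bm{p}_{r}\bm{w}'\leq\bm{q}_{r}\bm{w}'.
\label{I-bad}
\end{equation}

If $j\notin R_{r}(\bm{x})$, then $q_{rj}x_{j}<\bm{p}_{r}\bm{x}$. If $j\in R_{r}(\bm{x})$, then $q_{rj}w'_{j}<\bm{q}_{r}\bm{x}\leq\bm{p}_{r}\bm{w}'$. Every bad row is therefore branching, and so there are at most $\kappa$ bad rows.

Furthermore, a bad row has $q_{rj}w'_{j}<\bm{q}_{r}\bm{x}$ for all $j\in T$, by \eqref{I-w} and the inclusion $R_{r}(\bm{x})\subseteq S$. By \eqref{I-bad}, the value $\bm{q}_{r}\bm{w}'$ is attained outside $T$, where $w'_{j}<w_{j}$. It follows that
\begin{equation}
\bm{q}_{r}\bm{x}<\bm{q}_{r}\bm{w}\quad\text{for every bad row } r.
\label{I-slack}
\end{equation}

\emph{Step 4: repair and reduction.}
We build $\bm{v}=\bm{x}\oplus\bm{t}$, where $\bm{t}\in K'$ is less than $\bm{w}$ in every entry. Start with the zero vector $\bm{t}$ and take the bad rows in turn.

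If $\bm{q}_{r}\bm{t}\geq\bm{q}_{r}\bm{x}$, do nothing. Otherwise $\bm{p}_{r}\bm{t}\leq\bm{q}_{r}\bm{t}<\bm{q}_{r}\bm{x}$, so $\bm{p}_{r}\bm{v}=\bm{q}_{r}\bm{x}$. Since $\bm{w}\in K'$, there are $\bm{g}\in\mathcal{G}$ and $\beta$ with $\beta\bm{g}\leq\bm{w}$ and $\beta\bm{q}_{r}\bm{g}=\bm{q}_{r}\bm{w}$. By \eqref{I-slack}, the scalar $\alpha=(\bm{p}_{r}\bm{v})(\bm{q}_{r}\bm{g})^{-1}$ is less than $\beta$. We add $\alpha\bm{g}$ to $\bm{t}$, which is a step of the form \eqref{E-comb} for $\bm{v}$.

In the end, $\bm{v}\leq\bm{w}$ is a combination of order at most $2\kappa$ with $E(\bm{v},\bm{w})=T$, and $\bm{q}_{r}\bm{t}\geq\bm{q}_{r}\bm{x}$ for all bad rows. Define
$$
\bm{v}'=\bm{x}_{F}\oplus\rho\bm{x}\oplus\bm{t},
\qquad
\rho=\bigoplus_{r:\ \bm{p}_{r}\bm{x}_{F}<\bm{q}_{r}\bm{x}}(\bm{p}_{r}\bm{x}_{F})(\bm{q}_{r}\bm{x})^{-1}<\one.
$$

To prove that $\bm{v}'\in K$, it suffices to check $\bm{p}_{r}\bm{x}_{F}\leq\bm{q}_{r}\bm{v}'$ for each $r$. The choice of $\rho$ ensures this unless $r$ is active at $\bm{x}$ and $L_{r}(\bm{x})$ meets $F$. In that case $R_{r}(\bm{x})\subseteq H$. Either $R_{r}(\bm{x})$ meets $F$ and the term $\bm{x}_{F}$ gives the inequality, or $r$ is bad and the term $\bm{t}$ gives it.

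Now $\bm{v}'\leq\bm{v}$, and the set $E(\bm{v}',\bm{v})$ is closed at $\bm{v}$, contains $J$ and misses $S$. For any $j\in S$, the set $U$ in the statement therefore contains $J$. The contact set of $\bm{v}[U]$ with $\bm{w}$ is $U\cap T$, which contains $J$ and is a proper subset of $T$. By the minimality of $T$, we have $\bm{v}[U]\notin K'$.
\end{proof}

\section{An Extremal Problem with Two-Sided Constraints}

Let $A,B\in\mathbb{X}^{n\times n}$ and $C,D\in\mathbb{X}^{m\times n}$. We look for all regular vectors that solve
\begin{equation}
\begin{gathered}
\min\ \bm{x}^{-}A\bm{x},
\\
B\bm{x}\leq\bm{x},\qquad C\bm{x}\leq D\bm{x}.
\end{gathered}
\label{P-main}
\end{equation}
We assume that $D$ has no zero row, since such a row is either redundant or excludes all regular vectors. The bounds and additional terms considered in \cite{K17,PSW} fit this form after one unknown is added and normalized to $\one$.

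\subsection{The Main Result}

Denote the rows of $C$ and $D$ by $\bm{c}_{r}$ and $\bm{d}_{r}$. A \emph{selection} $\sigma$ assigns to each $r$ an index with $d_{r\sigma(r)}\ne\zero$. Let $B_{\sigma}$ be obtained from $B$ by adding $d_{r\sigma(r)}^{-1}\bm{c}_{r}$ to row $\sigma(r)$ for every $r$.

The first statement below combines Theorem~\ref{T-K} with standard arguments. The second and third are the new part.

\begin{theorem}\label{T-main}
Suppose that $\lambda(A)>\zero$ and that the constraints in \eqref{P-main} have a regular solution. Put
\begin{equation}
\theta=\min\{\theta(A,B_{\sigma}):\Tr(B_{\sigma})\leq\one\},
\label{E-theta}
\end{equation}
and consider the system of $\ell=2n+m$ inequalities
\begin{equation}
\theta^{-1}A\bm{x}\leq\bm{x},
\qquad
B\bm{x}\leq\bm{x},
\qquad
C\bm{x}\leq D\bm{x}.
\label{I-opt}
\end{equation}
Let the $N$ columns of a matrix $G$ be its extreme solutions, taken up to scalar factors.

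Then the following statements hold.
\begin{enumerate}
\item The minimum in \eqref{P-main} is $\theta$, and the minimizers are exactly the vectors
$$
\bm{x}=G\bm{u}
$$
with regular $\bm{u}$. No matrix with fewer columns has this property.
\item Given one minimizer and an upper bound $\kappa$ on the degeneracy of \eqref{I-opt}, the matrix $G$ can be computed in $O(n^{2}(\ell N)^{2\kappa+3})$ operations.
\item Let $\mathbb{X}=\mathbb{R}_{\max,+}$, and fix $A$, $B$, $C$ and the positions of the finite entries of $D$. If the vector of these entries lies outside a certain finite union of hyperplanes, then one can take $\kappa=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K$ be the solution set of \eqref{I-opt}. We first identify the minimizers with the regular vectors of $K$, then construct $G$, and finally bound the degeneracy.

\emph{Statement 1.}
A vector satisfies the constraints if and only if $B_{\sigma}\bm{x}\leq\bm{x}$ for some $\sigma$. By Theorem~\ref{T-K}, the minimum exists and equals $\theta\geq\lambda(A)>\zero$. For regular $\bm{x}$, the inequality $\bm{x}^{-}A\bm{x}\leq\theta$ is equivalent to $\theta^{-1}A\bm{x}\leq\bm{x}$. The minimizers are thus the regular vectors of $K$.

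By Lemma~\ref{L-extreme}, the columns of $G$ generate $K$. Hence $G$ has no zero row, and $G\bm{u}$ is regular for regular $\bm{u}$. Conversely, \eqref{E-pi} represents each regular vector of $K$ with nonzero coefficients.

Let $G'$ be another matrix with this property. Its columns lie in $K$, since a column violating \eqref{I-opt} would still do so after small multiples of the other columns are added. Their span contains all regular vectors of $K$, and so equals $K$ by Lemma~\ref{L-reg}. Therefore $G'$ contains a multiple of every column of $G$.

\emph{Statement 2.}
The given minimizer determines $\theta$. We write it as a sum of at most $n$ extreme vectors by Lemma~\ref{L-extreme}, remove collinear repetitions, and call the resulting set $\mathcal{G}$. This takes $O(\ell n^{4})$ operations.

In each round, we run through all combinations $\bm{v}$ of order at most $2\kappa$, up to scalar factors, and all indices $j$. We form the vector $\bm{y}=\bm{v}[U]$ of Lemma~\ref{L-test} and compute $\pi(\bm{y})$. If $\pi(\bm{y})_{i}<y_{i}$ for some $i$, Lemma~\ref{L-extreme} gives an extreme vector $\bm{g}\leq\bm{y}$ with $g_{i}=y_{i}$. This vector is outside the span of $\mathcal{G}$. We add it to $\mathcal{G}$ and begin a new round.

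If a round finds nothing, then $\mathcal{G}$ generates $K$ by Lemma~\ref{L-test}, and so consists of all columns of $G$ up to scalar factors.

A round with $|\mathcal{G}|=k$ examines at most $2k(\ell k)^{2\kappa}$ combinations, each in $O(n^{2}(\ell+k))$ operations. Together with one application of Lemma~\ref{L-extreme}, it costs $O(n^{2}(\ell k)^{2\kappa+2})$. There are at most $N$ rounds, which gives the bound.

\emph{Statement 3.}
Here we use ordinary arithmetic. Form a digraph with an arc $h\to j$ for each finite $a_{jh}$, each finite $b_{jh}$, and each pair of finite entries $c_{rh}$, $d_{rj}$. Give these arcs the weights $a_{jh}$, $b_{jh}$ and $c_{rh}-d_{rj}$. Every $\Gamma(\bm{x})$ is a subgraph of this digraph.

For a simple path or cycle $W$, possibly empty, let $f(W)$ be its weight and $k(W)$ the number of its arcs that come from $A$. The weight is an affine function of $D$, with coefficient $-1$ at the entries used by $W$ and $0$ at the others. If $W$ leads from $i$ to $j$ in $\Gamma(\bm{x})$, then
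\begin{equation}
x_{j}-x_{i}=f(W)-k(W)\theta.
\label{E-path}
\end{equation}

For all triples $Z,W,W'$ of simple paths or cycles, consider the equation
\begin{equation}
k(Z)\bigl(f(W)-f(W')\bigr)-\bigl(k(W)-k(W')\bigr)f(Z)=0.
\label{E-hyper}
\end{equation}
The equations whose left side is not constant in $D$ define finitely many hyperplanes. Suppose that $D$ lies on none of them.

We first show that no arc on a cycle of any $\Gamma(\bm{x})$ is labelled by a branching row. For a regular $\bm{x}\in K$, choose a selection $\sigma$ that attains $\bm{d}_{r}\bm{x}$ for every $r$. Then $B_{\sigma}\bm{x}\leq\bm{x}$, so $\theta(A,B_{\sigma})=\theta$. By \eqref{E-K}, there is a closed walk made of arcs of $A$ and $B_{\sigma}$ that has $k\geq1$ arcs of $A$ and weight $k\theta$. The inequalities that $\bm{x}$ satisfies along this walk add up to an equality, so the walk lies in $\Gamma(\bm{x})$. It contains a simple cycle $Z_{\bm{x}}$ with $k(Z_{\bm{x}})\geq1$. Fix one of these cycles and call it $Z$. By \eqref{E-path}, $f(Z)=k(Z)\theta$.

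Let $W$ be a simple cycle of $\Gamma(\bm{x})$ for any $\bm{x}\in K$. Then $f(W)=k(W)\theta$, so \eqref{E-hyper} holds with $W'$ empty, and its left side must be constant in $D$. Hence $W$ uses only entries of $D$ that $Z$ uses, and it uses all of them if $k(W)\geq1$.

In particular, each entry $d_{rj}$ used by $Z$ is used by every $Z_{\bm{x}}$. This gives $\bm{c}_{r}\bm{x}\leq d_{rj}+x_{j}$ for all regular $\bm{x}\in K$. The inequality extends to every $\bm{x}\in K$ if we add a vanishing multiple of a regular solution and pass to the limit. So row $r$ is not branching, which proves the claim about cycles.

Now suppose that the degeneracy exceeds $1$. Then some $\Gamma(\bm{x})$ has arcs $h\to j$ and $h'\to j'$ labelled by distinct branching rows $r$ and $r'$, where $h,h'$ are reachable from a node $i$ and $j,j'$ lie in one component $S$. Neither arc is on a cycle, so paths from $i$ to $h$ and to $h'$ avoid $S$.

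Let $W$ be a simple path from $i$ to $h$ followed by the first arc. Let $W'$ be a simple path from $i$ to $h'$ followed by the second arc and by a simple path from $j'$ to $j$ inside $S$. Both are simple paths from $i$ to $j$, so \eqref{E-path} yields \eqref{E-hyper}.

The entry $d_{rj}$ is used by $W$ and not by $Z$. Nor is it used by $W'$, because the only arc of $W'$ that enters $j$ either has label $r'$ or lies on a cycle. Its coefficient in \eqref{E-hyper} is therefore $-k(Z)\ne0$, which contradicts the choice of $D$.
\end{proof}

The bound $\kappa=m$ is always valid. For $m=0$, the theorem returns the solution of \cite{K12,K15}.

\begin{corollary}
Under the assumptions of Theorem~\ref{T-main}, let $m=0$. Then the degeneracy is zero, $\theta=\theta(A,B)$, and $G$ consists of the columns of $(\theta^{-1}A\oplus B)^{\ast}$ with collinear repetitions removed.
\end{corollary}
\begin{proof}
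No row is branching. Column $i$ of $(\theta^{-1}A\oplus B)^{\ast}$ is the least solution of \eqref{I-opt} with $x_{i}=\one$, so its multiples are the only extreme vectors of type $i$.
\end{proof}

The initial minimizer in Theorem~\ref{T-main} is what the methods of \cite{PSW} provide. Some such step is unavoidable, since the solvability of two-sided inequalities is equivalent to mean payoff games \cite{AGG}. The rest of the construction solves no games, and none of our proofs depends on \cite{QP,SP}.

\subsection{Sharpness of the Result}

We use the multicoloured independent set problem. Given a graph whose vertex set $V$ is split into nonempty classes $V_{1},\ldots,V_{k}$, it asks whether some independent set meets every class. The problem is NP-complete. Under the exponential time hypothesis, it has no algorithm with running time $\varphi(k)|V|^{o(k)}$ for any computable $\varphi$ \cite[Chapter~14]{Cyg}.

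\begin{theorem}
Consider problem \eqref{P-main} over $\mathbb{R}_{\max,+}$ with all matrix entries in $\{\zero,\one\}$, given together with a minimizer and a bound $\kappa$ on the degeneracy.
\begin{enumerate}
\item Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes $G$ in time polynomial in $\ell+N$.
\item Under the exponential time hypothesis, no algorithm computes $G$ in time $\varphi(\kappa)(\ell+N)^{o(\kappa)}$ with computable $\varphi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a graph with $k\geq2$ classes and edges $e_{1},\ldots,e_{t}$. Introduce unknowns $z$, $x_{v}$ for $v\in V$, and $y_{sj}$ for $1\leq s\leq k$, $1\leq j\leq t+1$. For every $s$, impose
\begin{gather*}
z\leq y_{s1},
\qquad
y_{s,t+1}\leq\bigoplus_{v\in V_{s}}x_{v},
\\
y_{sj}\leq y_{s,j+1}\oplus x_{v}
\quad(1\leq j\leq t,\ v\in e_{j}).
\end{gather*}
Put $A=I$ and $B=\zero$. Then $K$ is the solution set of these inequalities, and $(\one,\ldots,\one)^{T}$ is a minimizer.

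First we check that the degeneracy is at most $k$. Every digraph $\Gamma$ is acyclic apart from loops, so its components are single nodes. No branching row has $z$ on the right, and at most two have a given $y_{sj}$. The nodes of the chain $y_{s1},\ldots,y_{s,t+1}$ reachable from a fixed node form an interval. A row with its left side in this interval can have the right set $\{x_{v}\}$ only if its left side is the last node of the interval. Hence each chain contributes at most one row to the count for $\{x_{v}\}$.

By the proof of Lemma~\ref{L-extreme}, every extreme vector is a multiple of a vector with entries $\zero$ and $\one$. We identify such vectors with sets of unknowns, and $x_{v}$ with $v$. The extreme vectors of a given type are then the minimal solutions containing the given unknown. Let $\mathcal{L}$ be the following list of solutions, which has polynomial length:
\begin{align*}
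&\{v\}, && v\in V;
\\
&\{y_{si},\ldots,y_{sj}\}\cup e_{j}, && s\leq k,\ i\leq j\leq t;
\\
&\{y_{si},\ldots,y_{s,t+1},v\}, && s\leq k,\ i\leq t+1,\ v\in V_{s};
\\
&Y_{j}=\{z\}\cup\{y_{si}:s\leq k,\ i\leq j\}\cup e_{j}, && j\leq t.
\end{align*}

A solution containing $y_{si}$ includes a listed set that contains $y_{si}$. To find it, follow the chain from $y_{si}$ until it ends or leaves the solution. Thus all extreme vectors of types other than $z$ are listed.

Suppose that no independent set meets every class, and let a solution $Y$ contain $z$. If $y_{sj}\in Y$ and $e_{j}\not\subseteq Y$, then $y_{s,j+1}\in Y$. If $Y$ included no edge, it would therefore contain every $y_{s,t+1}$, and $Y\cap V$ would be an independent set meeting every class. So there is a least $j$ with $e_{j}\subseteq Y$, and then $Y\supseteq Y_{j}$. In this case all extreme vectors are listed.

Suppose instead that an independent set meets every class. Together with $z$ and all $y_{sj}$, it forms a solution. A minimal solution inside it that contains $z$ includes no edge, and so is an extreme vector outside $\mathcal{L}$.

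Now run the assumed algorithm with $\kappa=k$ for the time it is allowed when $N\leq|\mathcal{L}|$. The required independent set is absent exactly when the algorithm stops within this time and returns only multiples of listed vectors. This decides the graph problem in polynomial time in the first case, and in time $\varphi(k)|V|^{o(k)}$ in the second.
\end{proof}

The complements of the solution sets in this proof are the models of a Horn formula, and the extreme vectors correspond to its characteristic models. Hence these models cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. This is the problem studied in \cite{Kha}, for which we know of no earlier proof of hardness.

\subsection{Illustrative Examples}

Consider problem \eqref{P-main} in $\mathbb{R}_{\max,+}^{3}$ with $B=\zero$ and
$$
A=\begin{pmatrix}4&0&0\\0&0&0\\0&0&0\end{pmatrix},
\qquad
C=\begin{pmatrix}2&\zero&\zero\end{pmatrix},
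\qquad
D=\begin{pmatrix}\zero&0&1\end{pmatrix}.
$$
In ordinary notation, we minimize $\max(4,\max_{i}x_{i}-\min_{i}x_{i})$ subject to $x_{1}+2\leq\max(x_{2},x_{3}+1)$. The minimum is $\theta=4$, attained at $(0,2,-2)^{T}$. Applied to this vector, Lemma~\ref{L-extreme} gives, up to scalar factors,
$$
\bm{g}_{1}=(0,2,-2)^{T},
\qquad
\bm{g}_{2}=(0,4,0)^{T},
\qquad
\bm{g}_{3}=(0,0,4)^{T}.
$$

Since $C\bm{g}_{1}=2$ and $D\bm{g}_{3}=5$, one combination of order $1$ is
$$
\bm{v}=\bm{g}_{1}\oplus(-3)\bm{g}_{3}=(0,2,1)^{T}.
$$
At $\bm{v}$, the two-sided row has left set $\{1\}$ and right set $\{2,3\}$. The largest closed set that omits $2$ is $U=\{1,3\}$. We find $\tau=-5$ and $\bm{v}[U]=(0,-3,1)^{T}$, which is a new extreme vector. The complete solution is
$$
\bm{x}=\begin{pmatrix}0&0&0&0\\2&4&0&-3\\-2&0&4&1\end{pmatrix}\bm{u},
\qquad
\bm{u}\in\mathbb{R}^{4}.
$$

This can be checked directly. A minimizer with $x_{1}=0$ has $x_{2}\geq2$ or $x_{3}\geq1$, and so lies above the first or the fourth column. The other two columns are the least minimizers with $x_{2}=4$ and with $x_{3}=4$. As four columns are needed, no star of a matrix of order $3$ describes this solution set.

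Two families with $A=I$ and $B=\zero$ explain why the cost is measured in terms of $N$. The constraints $z\leq x_{r}\oplus y_{r}$, $r=1,\ldots,m$, have $N=2^{m}+2m$, so the answer itself can be exponentially long. The constraints $z_{r}\leq x_{r}\oplus y_{r}$ have $N=4m$, although all $2^{m}$ selections are needed to cover the solution set by one-sided systems. These counts do not change when the finite entries of $D$ are perturbed. For generic members of the second family, Theorem~\ref{T-main} therefore takes polynomial time, whereas applying Theorem~\ref{T-K} to every selection takes exponential time.

\begin{thebibliography}{99}

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, {\em Synchronization and Linearity}. Wiley, Chichester, 1992.

\bibitem{But}
P.~Butkovi\v{c}, {\em Max-linear Systems: Theory and Algorithms}. Springer, London, 2010.

\bibitem{K12}
N.~Krivulin, ``A tropical extremal problem with nonlinear objective function and linear inequality constraints,'' in {\em Advances in Computer Science}. WSEAS Press, 2012.

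\bibitem{K15}
N.~Krivulin, ``A multidimensional tropical optimization problem with nonlinear objective function and linear constraints,'' {\em Optimization} {\bf 64} (2015) 1107--1129, arXiv:1303.0542.

\bibitem{K17}
N.~Krivulin, ``Direct solution to constrained tropical optimization problems with application to project scheduling,'' {\em Comput. Manag. Sci.} {\bf 14} (2017) 91--113, arXiv:1501.07591.

\bibitem{PSW}
J.~Parsons, S.~Sergeev, and H.~Wang, ``Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games,'' {\em Optimization} {\bf 72} (2023), arXiv:2009.12930.

\bibitem{AGG}
M.~Akian, S.~Gaubert, and A.~Guterman, ``Tropical polyhedra are equivalent to mean payoff games,'' {\em Internat. J. Algebra Comput.} {\bf 22} (2012) 1250001.

\bibitem{GKS}
S.~Gaubert, R.~D. Katz, and S.~Sergeev, ``Tropical linear-fractional programming and parametric mean payoff games,'' {\em J. Symbolic Comput.} {\bf 47} (2012) 1447--1478.

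\bibitem{QP}
OpenAI, ``Deterministic quasipolynomial-time mean-payoff games,'' preprint, 2026, \texttt{github.com/openai/math}.

\bibitem{SP}
``Explicit strongly polynomial bounds for mean-payoff and parity games,'' preprint, 2026, arXiv:2612.09645.

\bibitem{BH}
P.~Butkovi\v{c} and G.~Heged\"{u}s, ``An elimination method for finding all solutions of the system of linear equations over an extremal algebra,'' {\em Ekonom.-Mat. Obzor} {\bf 20} (1984) 203--215.

\bibitem{AGGo}
X.~Allamigeon, S.~Gaubert, and \'{E}.~Goubault, ``Computing the vertices of tropical polyhedra using directed hypergraphs,'' {\em Discrete Comput. Geom.} {\bf 49} (2013) 247--279.

\bibitem{LP}
E.~Lorenzo and M.~J. de~la Puente, ``An algorithm to describe the solution set of any tropical linear system $A\odot x=B\odot x$,'' {\em Linear Algebra Appl.} {\bf 435} (2011) 884--901.

\bibitem{K20}
N.~Krivulin, ``Complete solution of tropical vector inequalities using matrix sparsification,'' {\em Appl. Math.} {\bf 65} (2020) 755--775.

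\bibitem{AF}
D.~Avis and K.~Fukuda, ``A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra,'' {\em Discrete Comput. Geom.} {\bf 8} (1992) 295--313.

\bibitem{ABGJ}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig, ``Tropicalizing the simplex algorithm,'' {\em SIAM J. Discrete Math.} {\bf 29} (2015) 751--795.

\bibitem{Kha}
R.~Khardon, ``Translating between Horn representations and their characteristic models,'' {\em J. Artificial Intelligence Res.} {\bf 3} (1995) 349--372.

\bibitem{DOV}
O.~Defrain, A.~Ohana, and S.~Vilmin, ``Translating between the representations of an acyclic convex geometry of bounded degree,'' preprint, 2025.

\bibitem{KSS}
D.~J. Kavvadias, M.~Sideri, and E.~C. Stavropoulos, ``Generating all maximal models of a Boolean expression,'' {\em Inform. Process. Lett.} {\bf 74} (2000) 157--162.

\bibitem{BSS}
P.~Butkovi\v{c}, H.~Schneider, and S.~Sergeev, ``Generators, extremals and bases of max cones,'' {\em Linear Algebra Appl.} {\bf 421} (2007) 394--406.

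\bibitem{SS}
B.~Schwikowski and E.~Speckenmeyer, ``On enumerating all minimal solutions of feedback problems,'' {\em Discrete Appl. Math.} {\bf 117} (2002) 253--265.

\bibitem{Cyg}
M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh, {\em Parameterized Algorithms}. Springer, Cham, 2015.

\end{thebibliography}

\end{document}
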